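\documentclass[leqno,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\proof}{\paragraph{Proof}}
\newcommand{\carre}{\hfill$\Box$}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathcal P}
\newcommand{\GG}{\mathcal G}
\newcommand{\DD}{\mathcal D}
\newcommand{\KK}{\mathcal K}
\newcommand{\St}{\mathcal S}
\newcommand{\CCb}{\mathcal C_{\mathrm b}^\infty(\R)}
\newcommand{\rmd}{\mathrm d}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cro}[1]{\langle #1\rangle}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\labelenumi}{\textup{(\textit{\roman{enumi}})}}

\title{The Gauss-Galerkin approximation in long time:\\
escaping particles and permanent oscillations}
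\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the $N$-particle Gauss-Galerkin approximation of a
one-dimensional diffusion with additive noise has a limit as time tends to
infinity. For $N\leq2$ it does, provided the particles stay bounded. We
construct an ergodic diffusion with a smooth bounded drift such that, for a
Baire-generic smooth initial density on $[-1,1]$ and for every $N\geq3$, the
approximation oscillates forever, with an amplitude bounded below
independently of $N$. The invariant law of this example has a polynomial tail.
Over any prescribed finite range of $N$, the same holds with exponential tails
and a spectral gap.
\end{abstract}

\section{Introduction}

The Gauss-Galerkin method of Dawson \cite{dawson} replaces the law of a scalar
diffusion by $N$ weighted particles, which move so that the first $2N$ moment
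equations hold. The same closure is known as the quadrature method of moments
\cite{mcgraw}. Campillo \cite{campillo} proved that it converges as
$N\to\infty$ for the Fokker-Planck equation and for the nonlinear filter.
Related schemes in discrete time are analyzed in \cite{kloeden,zhao}. These
results concern a bounded time interval.

The law of an ergodic scalar diffusion always relaxes to equilibrium. Does its
approximation also come to rest, at least when $N$ is large? This question
does not seem to have been raised. The closest work is that of Alecio
\cite{alecio}, who studies the stationary solutions of the method for
polynomial coefficients, their small-noise limit, and an instability inherited
from the underlying McKean-Vlasov equation. For cumulant closures of reaction
networks, spurious oscillations have been observed numerically
\cite{schnoerr}, together with negative variances. The Gauss-Galerkin
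approximation, in contrast, is a probability measure at all times. We show that
it can nevertheless oscillate forever, and that adding particles need not
reduce the oscillation.

Throughout, the noise is additive and the drift is smooth and bounded. In
Section~\ref{sec.2} we describe the flow of the approximation, and we prove
that for $N\leq2$ every solution with bounded particles converges.

In Section~\ref{sec.3} we consider drifts which point inwards at $-\infty$,
vanish at $+\infty$, and satisfy a polynomial Lyapunov inequality of degree
$2n+1$. We prove that all the particles but at most $n$ then escape to
infinity, whatever $N$ and the initial law.

Section~\ref{sec.4} contains the main result, Theorem~\ref{thm.main}. We
construct a drift of this kind, with $n=3$, whose only three-particle
equilibrium is unstable. The escaping particles cannot stabilize it. Hence, for
a generic initial density, none of the approximations with $N\geq3$ has a
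limit, and the amplitude of the oscillations is bounded below uniformly in $N$.
A small constant added to the drift creates a spectral gap and preserves this
conclusion for any given finite range of $N$.

\medskip
The following spaces will be used:
\begin{center}
\begin{tabular}{ll}
$\CCb$ & smooth functions, bounded together with each derivative,\\
$\PP_k$ & polynomials of degree $\leq k$, with the norm
          $|\sum c_jx^j|=\sum|c_j|$,\\
$\GG_N$ & probability measures $\sum_{i=1}^Nw_i\,\delta_{x_i}$ with
          $x_1<\dots<x_N$ and $w_i>0$,\\
$\DD$ & smooth probability densities supported in $[-1,1]$.
\end{tabular}
\end{center}
With the $\mathcal C^\infty$ topology, $\DD$ is completely metrizable. A
property is \emph{generic} if it holds outside a meagre set, that is, outside a
countable union of nowhere dense sets. We write
$\cro{\mu,\varphi}=\int\varphi\,\rmd\mu$, and we metrize weak convergence by
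\[
 d(\mu,\nu):=\sup\bigl\{\cro{\mu-\nu,\varphi}\;;\;
 \|\varphi\|_\infty\leq1\,,\ \mathrm{Lip}(\varphi)\leq1\bigr\}\,.
\]

\section{The flow of the approximation}
\label{sec.2}

\subsection{Equations and equilibria}

For $b\in\CCb$, consider the diffusion and its generator:
\[
 \rmd X_t=b(X_t)\,\rmd t+\sqrt2\,\rmd W_t\,,\qquad
 \LL\varphi:=\varphi''+b\,\varphi'\,.
\]
The approximation is the curve $\mu^N_t\in\GG_N$ which solves
\begin{equation}
\label{eq.gg}
 \frac{\rmd}{\rmd t}\cro{\mu^N_t,\pi}=\cro{\mu^N_t,\LL\pi}\,,
 \qquad\forall\pi\in\PP_{2N-1}\,,
\end{equation}
and whose initial moments $m_1,\dots,m_{2N-1}$ are those of the law of $X_0$.
We usually omit the superscript $N$. By the theory of Gauss quadrature, these
moments identify $\GG_N$ with the open subset of $\R^{2N-1}$ on which the
Hankel matrix $G=(m_{i+j})_{0\leq i,j<N}$ is positive definite ($m_0=1$).
Unless otherwise stated, we use them as coordinates. Then \eqref{eq.gg} is a
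smooth differential equation, whose flow we denote by $\Phi_t$.

Let $H_\mu g\in\PP_{2N-1}$ be the Hermite interpolant which matches $g$ and
$g'$ at the atoms of $\mu\in\GG_N$. The next two lemmas collect elementary
facts; for the particle form of \eqref{eq.gg} and the positivity of the
weights, see also Hajjafar \cite{hajjafar}.

\begin{lemma}
\label{lem.flow}
\begin{enumerate}
\item If $g$ is smooth and $g^{(2N)}\geq0$, then
$\frac{\rmd}{\rmd t}\cro{\mu_t,g}\leq\cro{\mu_t,\LL g}$.
\item Solutions exist for all $t\geq0$, and $|\Phi_t(\mu)|\leq C(1+t)^{2N}$,
locally uniformly in $\mu$.
\item The Jacobian matrix of \eqref{eq.gg} at $\mu$ is
$(A_{kj})_{1\leq k,j\leq2N-1}$, where $A_{kj}$ is the coefficient of $x^j$ in
$H_\mu\LL x^k$.
\end{enumerate}
\end{lemma}

\proof
Along any smooth curve in $\GG_N$, the derivative of $\cro{\mu,g}$ is
$\sum_i\dot w_i\,g(x_i)+w_i\,\dot x_i\,g'(x_i)$. It is unchanged when $g$ is
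replaced by its interpolant at the current atoms. Taking $g=\LL x^k$ gives
(\textit{iii}). Along a solution we get
\begin{equation}
\label{eq.hermite}
 \frac{\rmd}{\rmd t}\cro{\mu_t,g}=\cro{\mu_t,\LL H_{\mu_t}g}
 =\cro{\mu_t,\LL g}-\cro{\mu_t,(g-H_{\mu_t}g)''}\,.
\end{equation}
If $g^{(2N)}\geq0$, the remainder formula for Hermite interpolation gives
$g-H_\mu g\geq0$. This function vanishes at the atoms, so its second derivative
is nonnegative there. This proves (\textit{i}).

For $g=1+x^{2N}$ we have $\LL g\leq C\,g^{1-1/(2N)}$. By (\textit{i}) and
Jensen's inequality, $\cro{\mu_t,g}\leq(\cro{\mu_0,g}^{1/(2N)}+Ct)^{2N}$. Let
$P_0,\dots,P_{N-1}$ be the orthonormal polynomials of $\mu_t$. Since
$\cro{\mu_t,P_kP_k''}=0$,
\[
 \frac{\rmd}{\rmd t}\log\det G=\sum_k\cro{\mu_t,\LL(P_k^2)}
 =2\sum_k\cro{\mu_t,P_k'^2+b\,P_kP_k'}\geq-\frac N2\,\|b\|_\infty^2\,.
\]
On bounded time intervals the solution thus stays in a compact subset of
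$\GG_N$, and (\textit{ii}) follows.
\carre

\begin{lemma}
\label{lem.eq}
Let $\nu$ be a probability measure supported by at most $N$ points $x_i$, with
weights $w_i>0$, and let $p=\prod_i(x-x_i)$. Then $\cro{\nu,\LL\pi}=0$ for all
$\pi\in\PP_{2N-1}$ if and only if there are exactly $N$ points,
$w_i\,p'(x_i)^2$ does not depend on $i$, and
\begin{equation}
\label{eq.stieltjes}
 -b(x_i)=\sum_{j\neq i}\frac2{x_i-x_j}\,,\qquad i=1,\dots,N\,.
\end{equation}
\end{lemma}

\proof
We have $\cro{\nu,\LL(p^2)}=2\cro{\nu,p'^2}>0$, which rules out fewer than $N$
points. With $N$ points, the condition reads $\cro{\nu,f'+bf}=0$ for all
$f\in\PP_{2N-2}$. This space is spanned by the products $l_il_j$ of Lagrange
polynomials. The choice $f=l_i^2$ gives \eqref{eq.stieltjes}. For $i\neq j$,
the choice $f=l_il_j$ gives
\[
 0=w_i\,l_j'(x_i)+w_j\,l_i'(x_j)
 =\frac{w_i\,p'(x_i)^2-w_j\,p'(x_j)^2}{p'(x_i)\,p'(x_j)\,(x_i-x_j)}\,.
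\]
\carre

\medskip
Equations \eqref{eq.stieltjes} are those of the electrostatic problem of
Stieltjes \cite[\S6.7]{szego}. A related correspondence between their solutions
and moment functionals is established in \cite{bertola}.

\subsection{One or two particles}

\begin{proposition}
\label{prop.two}
Let $b\in\CCb$ and $N\leq2$. Every solution of \eqref{eq.gg} whose particles
remain bounded converges to an equilibrium.
\end{proposition}

\proof
For $N=1$ the equation is $\dot x=b(x)$, and solutions are monotone. For $N=2$,
put $D=x_2-x_1$ and $y=w_2-w_1$. Testing \eqref{eq.gg} with the cubic Hermite
basis gives
\begin{equation}
\label{eq.two}
 \dot x_1=b(x_1)-\frac{4-2w_2/w_1}{D}\,,\quad
 \dot x_2=b(x_2)+\frac{4-2w_1/w_2}{D}\,,\quad
 \dot y=-\frac{12\,y}{D^2}\,.
\end{equation}
As $D$ is bounded, $y\to0$ exponentially. Then
$\dot D\geq(4+o(1))/D-2\|b\|_\infty$, so $D$ is bounded below, and the orbit is
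relatively compact in $\GG_2$. Let $V'=-b$ and $E=V(x_1)+V(x_2)-2\log D$. We
have $\dot x=-\nabla E+O(y)$. Hence $\nabla E$ is square integrable and
uniformly continuous along the orbit, and tends to $0$.

The $\omega$-limit set therefore consists of equilibria. It is connected and
lies on the smooth curve $\{y=0,\ x_2=x_1+2/b(x_1)\}$, so it is a point or an
arc. At an equilibrium, the eigenvalues of the Jacobian are $-12/D^2$ and those
of $-\nabla^2E$. The latter are real and distinct, because the off-diagonal
entry is nonzero. Along an arc of equilibria, $0$ is thus a simple eigenvalue
and the other two are real.

We now use a theorem of Aulbach \cite{aulbach}. Suppose that the
$\omega$-limit set of an orbit is contained, near one of its points, in a
smooth manifold of equilibria, and that the number of eigenvalues with nonzero
real part at this point equals the codimension of the manifold. Then the orbit
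converges to this point. This excludes an arc.
\carre

\section{Escape of the particles}
\label{sec.3}

Let $n\geq1$. In this section $b\in\CCb$ satisfies:
\begin{description}
\item[(A1)] $\liminf_{x\to-\infty}b(x)>0$ and $\lim_{x\to+\infty}b(x)=0$;
\item[(A2)] $\inf_\R\LL\Pi>0$ for some polynomial $\Pi$ of degree $2n+1$ with
positive leading coefficient.
\end{description}
Taking $\Pi'=(1+x^2)^n$, we see that under (A1) a sufficient condition for (A2)
is
\begin{equation}
\label{eq.suff}
 b(x)>-\frac{2n\,x}{1+x^2}\quad\textrm{for all }x\,,\qquad
 \liminf_{x\to+\infty}x\,b(x)>-2n\,.
\end{equation}
We treat at the same time the drifts $b_\delta:=b-\delta$, for small
$\delta\geq0$, and we denote their generators by $\LL_\delta$.

\begin{theorem}
\label{thm.escape}
Assume {\upshape(A1)-(A2)} and let $N>n$. For every $R$ there is
$\delta(N,R)>0$ such that, for $0\leq\delta\leq\delta(N,R)$, every
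$N$-particle solution with drift $b_\delta$ satisfies $x_{n+1}(t)>R$ for all
large $t$. In particular, for the drift $b$, every solution satisfies
\[
 x_{n+1}(t)\xrightarrow[t\to\infty]{}+\infty\,.
\]
\end{theorem}

The proof uses a polynomial subsolution which does not see the distant
particles. Its degree is odd, so we first need to control the left tail. Put
$\theta:=\frac14\liminf_{x\to-\infty}b(x)$.

\begin{lemma}
\label{lem.tail}
There is $C_1$, depending only on $b$ and $N$, with the following property. For
$0\leq\delta\leq\theta$, every solution with drift $b_\delta$ satisfies, for
all large $t$,
\[
 |F|\;\cro{\mu_t,e^{-\theta x}}\leq C_1\,\cro{\mu_t,F}
 \qquad\textrm{for all nonnegative }F\in\PP_{2N-2}\,.
\]
\end{lemma}

\proof
The constants $C$ below depend only on $b$ and $N$. Let
$E(t)=\cro{\mu_t,e^{-\theta x}}$ and $I(t)=\cro{\mu_t,e^{-\theta|x|}}$. By
(A1),
\[
 \LL_\delta e^{-\theta x}=\theta\,(\theta+\delta-b)\,e^{-\theta x}
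 \leq-\theta^2e^{-\theta x}+C\,e^{-\theta|x|}\,.
\]
Lemma~\ref{lem.flow}-(\textit{i}) gives $\dot E\leq-\theta^2E+CI$, and also
$\dot E\leq CE$ since $I\leq E$. Thus, for $t\geq1$,
\begin{equation}
\label{eq.E}
 E(t)\leq C\,E(t-1)\leq C\,e^{-\theta^2t}E(0)
 +C\int_0^{t-1}e^{-\theta^2(t-s)}\,I(s)\,\rmd s\,.
\end{equation}

Let $Z$ be a standard Gaussian variable, and let
$F_\tau(x)=\E F(x+\sqrt{2\tau}Z)$. On the finite-dimensional space
$\PP_{2N-2}$, the map $f\mapsto\E|f(Z)|$ is a norm. Comparing it with
$|\cdot|$ for the nonnegative polynomial $f(z)=F(x+\sqrt{2\tau}z)$, we obtain
\begin{align*}
 |F_\tau'(x)|&\leq C\,\tau^{-1/2}F_\tau(x) &&(\tau>0)\,,\\
 |F|&\leq(1+|x|)^{2N}|f|\leq C\,e^{\theta|x|}F_\tau(x) &&(\tau\geq1)\,.
\end{align*}
Since $\partial_\tau F_\tau=F_\tau''$, Equation \eqref{eq.gg} and the first
inequality give
\[
 \frac{\rmd}{\rmd s}\cro{\mu_s,F_{t-s}}=\cro{\mu_s,b_\delta F_{t-s}'}
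 \geq-C\,(t-s)^{-1/2}\cro{\mu_s,F_{t-s}}\,.
\]
We integrate from $s$ to $t$ and use the second inequality:
\[
 |F|\,I(s)\leq C\,e^{C\sqrt{t-s}}\cro{\mu_t,F}\,,\qquad0\leq s\leq t-1\,.
\]
Inserting this in \eqref{eq.E} yields
\[
 |F|\,E(t)\leq C\Bigl(1+e^{-\theta^2t+C\sqrt t}\,\frac{E(0)}{I(0)}\Bigr)
 \cro{\mu_t,F}\,,
\]
and the term which depends on the initial condition tends to $0$.
\carre

\paragraph{Proof of Theorem \ref{thm.escape}}
Suppose the statement is false. There are then $\delta_j\to0$, solutions
$\mu^j$ with drifts $b_{\delta_j}$, and times $t_j\geq j$, such that the
$(n+1)$-th particle of $\mu^j_{t_j}$ is bounded above and the inequality of
Lemma~\ref{lem.tail} holds for $\mu^j$ on $[t_j-j,t_j]$.

\paragraph{\it Step 1: the test polynomial.}
Write $x_i^j$ for the particles of $\mu^j_{t_j}$. Along a subsequence, there
are $k\geq n+1$ and $B$ such that $x^j_i\leq B$ for $i\leq k$, and
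$x^j_i\to+\infty$ for $i>k$. The polynomial
\[
 q_j(x):=\prod_{i>k}\bigl(1-x/x^j_i\bigr)
\]
belongs to $\PP_{N-n-1}$ and tends to $1$. Normalize $\Pi$ so that
$\LL\Pi\geq2$, and let $\Lambda=\sup_{x\leq B}\Pi(x)$. Since $\Pi-\Lambda$ is
positive near $+\infty$, there is $C_2>0$ such that
\begin{equation}
\label{eq.C2}
 (\Pi-\Lambda)\,q^2\geq-C_2\,e^{-\theta x}\quad\textrm{on }\R\,,\qquad
 \textrm{for all }q\in\PP_{N-n-1}\textrm{ with }|q|\leq2\,.
\end{equation}
Fix $\tau=4\,C_1C_2$. For $0\leq s\leq\tau$ define
\[
 q:=e^{s\partial_x^2}q_j\,,\quad\Pi_s:=\Pi-\Lambda+s\,,\quad
 u:=\Pi_s\,q^2\,,\quad\nu_s:=\mu^j_{t_j-s}\,,\quad v(s):=\cro{\nu_s,u}\,.
\]
Then $u\in\PP_{2N-1}$, and $q\to1$ as $j\to\infty$, uniformly in $s$. For large
$j$ we have $|q|\leq2$ and $|q^2|\geq\frac12$, so that by Lemma~\ref{lem.tail}
\begin{equation}
\label{eq.left}
 \cro{\nu_s,e^{-\theta x}}\leq2\,C_1\,\cro{\nu_s,q^2}\,.
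\end{equation}

\paragraph{\it Step 2: the end points.}
At $s=0$, the polynomial $u$ is nonpositive at the first $k$ particles and
vanishes at the others. Hence $v(0)\leq0$. On the other hand, \eqref{eq.C2} and
\eqref{eq.left} give $v(\tau)\geq(\tau-2C_1C_2)\cro{\nu_\tau,q^2}>0$.

\paragraph{\it Step 3: a differential inequality.}
Write $\delta=\delta_j$. By \eqref{eq.gg},
$-v'(s)=\cro{\nu_s,(\LL_\delta-\partial_s)u}$, and
\[
 (\LL_\delta-\partial_s)u=(\LL\Pi-1-\delta\,\Pi')\,q^2
 +2\,\Pi_s\,q'^2+2\,(b_\delta\Pi_s+2\,\Pi')\,q\,q'\,.
\]
Where $\Pi_s>0$, completing the square in $q'$ gives
\[
 (\LL_\delta-\partial_s)u\geq q^2-\Bigl[\delta\,\frac{|\Pi'|}{\Pi_s}
 +\frac12\Bigl(b_\delta+\frac{2\,\Pi'}{\Pi_s}\Bigr)^2\Bigr]\,u\,.
\]
By (A1) there is $R_0$ such that, for $x\geq R_0$, $s\in[0,\tau]$ and $j$
large, $\Pi_s>0$ and the bracket is at most $1/\tau$. For $x\leq R_0$, the
terms of $(\LL_\delta-\partial_s)u$ which contain $\delta$ or $q'$ are bounded
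by $o(1)\,e^{-\theta x}$ as $j\to\infty$, uniformly in $x$ and $s$. Using
\eqref{eq.C2}, we get on the whole line
\[
 \Bigl(\LL_\delta-\partial_s+\frac1\tau\Bigr)u
 \geq q^2-\Bigl(\frac{C_2}\tau+o(1)\Bigr)e^{-\theta x}\,.
\]
By \eqref{eq.left}, $-v'+v/\tau\geq(\frac12-o(1))\cro{\nu_s,q^2}\geq0$ for
large $j$. So $e^{-s/\tau}v(s)$ is nonincreasing, which contradicts Step 2.
\carre

\begin{remark}
Assume {\upshape(A1)-(A2)}, and suppose that the diffusion is ergodic. Its
invariant law $\mu_\infty$ has a positive density, so it is at a positive
distance from the measures having at most $n$ support points in $[-1,1]$.
Hence $\liminf_{t\to\infty}d(\mu_t^N,\mu_\infty)$ is bounded below by a
positive constant, independently of $N$ and of the initial law. The convergence
proved in \cite{campillo} is then never uniform in time.
\end{remark}

\section{Permanent oscillations}
\label{sec.4}

\subsection{The result}

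We measure the failure of a solution to converge by
\[
 \osc(\mu^N):=\limsup_{s,t\to\infty}d(\mu^N_s,\mu^N_t)\,.
\]

\begin{theorem}
\label{thm.main}
There exist a drift $b\in\CCb$, equal to $6$ near $-\infty$ and to $-11/(2x)$
near $+\infty$, a constant $c>0$, and numbers $\delta_N\in(0,1]$, with the
following property. For every $N\geq3$ and every $\delta\in[0,\delta_N]$, the
Gauss-Galerkin approximation with drift $b-\delta$ satisfies
\[
 \osc(\mu^N)\geq c
\]
for a generic initial density in $\DD$. In particular:
\begin{enumerate}
\item for the drift $b$ and a generic initial density, $\osc(\mu^N)\geq c$ for
all $N\geq3$ simultaneously;
\item for every $N_0\geq3$ there is a drift in $\CCb$, whose invariant law has
exponential tails and whose generator has a spectral gap, such that for a
generic initial density $\osc(\mu^N)\geq c$ for all $N=3,\dots,N_0$.
\end{enumerate}
\end{theorem}

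For each drift $b-\delta$ the density proportional to
$\exp\int_0^x(b-\delta)$ is integrable. The diffusion is therefore reversible
and ergodic, and the exact law converges in total variation. The coefficients
and the initial densities satisfy Hypotheses (H1)-(H4) of the convergence
theorem of \cite{campillo}.

The proof requires three lemmas. The first constructs the drift. The second
shows that a solution with small oscillation must end up near one particular
measure $\mu^*$. The third shows that few solutions do so.

\subsection{Construction of the drift}

\begin{lemma}
\label{lem.drift}
There is $b\in\CCb$, equal to $6$ near $-\infty$ and to $-11/(2x)$ near
$+\infty$, such that:
\begin{enumerate}
\item {\upshape(A1)-(A2)} hold with $n=3$;
\item for $N=3$, Equation \eqref{eq.gg} has exactly one equilibrium $\mu^*$;
\item the Jacobian at $\mu^*$ has a positive eigenvalue.
\end{enumerate}
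\end{lemma}

\proof
Write $U=-b$. The atoms of $\mu^*$ will be $z=(0,1,a)$, with $a\geq5$ large.
According to \eqref{eq.stieltjes}, we prescribe $U(z_i)=u_i$, where
\[
 u_1=-2-\frac2a\,,\qquad u_2=2-\frac2{a-1}\,,\qquad
 u_3=\frac2a+\frac2{a-1}\,.
\]
We also prescribe $U'(z_i)=\kappa_i$, where
\[
 \kappa_1=-2-\frac2{a^2}+\frac1a\,,\qquad\kappa_2=\kappa_3=K\,.
\]
By Lemma~\ref{lem.flow}-(\textit{iii}), these six numbers determine the
Jacobian at $\mu^*$. We choose first $a$, then $K$, then the function $U$.

\paragraph{\it Step 1: instability.}
A real number $\lambda$ is an eigenvalue if and only if
$H_{\mu^*}\LL\pi-\lambda\pi$ is constant for some nonconstant $\pi\in\PP_5$.
With $f=\pi'\in\PP_4$ and $\St f:=f'-Uf$, this amounts to five linear
equations:
\begin{align}
\label{eq.ev1}
 &(\St f)'(0)=\lambda f(0)\,,\qquad
 \St f(z_i)-\St f(0)=\lambda\int_0^{z_i}f\quad(i=2,3)\,,\\
\label{eq.ev2}
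 &f(z_i)=K^{-1}\bigl(f''-u_if'-\lambda f\bigr)(z_i)\quad(i=2,3)\,.
\end{align}
As $K\to\infty$, \eqref{eq.ev2} becomes $f(1)=f(a)=0$. This means that
\[
 f=e\,(\alpha\,e+\beta\,x+\gamma\,x^2)\,,\qquad e(x):=(x-1)(x-a)\,.
\]
The determinant of the five equations thus converges to a nonzero constant
multiple of the determinant $\Delta(\lambda)$ of \eqref{eq.ev1} in the unknowns
$(\alpha,\beta,\gamma)$. Using $u_1=2e'(0)/e(0)$, we find
\begin{gather*}
 f(0)=a^2\alpha\,,\qquad(\St f)'(0)=a\,(2\gamma-\alpha)\,,\qquad
 \St f(0)=a\,\beta\,,\\
 \St f(1)=(1-a)(\beta+\gamma)\,,\qquad\St f(a)=(a-1)(a\beta+a^2\gamma)\,,\\
 \int_0^1f=\frac{a^2}3\,\alpha+O(a)\,,\qquad
 \int_0^af=a^5\Bigl(\frac\alpha{30}-\frac\gamma{20}\Bigr)+O(a^4)\,.
\end{gather*}
Put $\lambda=\zeta/a$, and divide the three equations \eqref{eq.ev1} by $a$,
$a$ and $a^4$ respectively. As $a\to\infty$, their determinant tends, up to a
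fixed sign, to
\[
 \det\begin{pmatrix}
 1+\zeta&0&-2\\ \zeta/3&2&1\\ \zeta/30&0&-\zeta/20
 \end{pmatrix}=\frac{\zeta\,(1-3\zeta)}{30}\,.
\]
This has opposite signs at $\zeta=\frac16$ and $\zeta=\frac12$. We fix
$a\geq5$ such that $\Delta(\frac1{6a})\,\Delta(\frac1{2a})<0$. For all large
$K$, the Jacobian then has an eigenvalue in $(\frac1{6a},\frac1{2a})$.

\paragraph{\it Step 2: definition of $U$.}
For $x$ close to $z$, consider the quadratic form on $\R^3$
\[
 \mathcal Q_x(\xi):=\sum_i\kappa_i\,\xi_i^2
 +2\sum_{i<j}\frac{(\xi_i-\xi_j)^2}{(x_i-x_j)(z_i-z_j)}\,.
\]
We have $\mathcal Q_z(\xi_1,0,0)=\xi_1^2/a$. So we can fix $K$ large enough for
Step 1 to apply and for $\mathcal Q_z$ to be positive definite. Let
\[
 U_0=-6\,,\quad U_1=0\,,\quad U_2=\frac5{2x}\,,\quad U_3=\frac{11}{2x}\,,
 \qquad T_i(x)=u_i+\kappa_i\,(x-z_i)\,.
\]
Note that $U_{i-1}(z_i)<u_i<U_i(z_i)$. Put $I_i=[z_i-\eta,z_i+\eta]$, with
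$\eta\in(0,\frac1{10}]$ so small that $U_{i-1}<T_i<U_i$ on $I_i$, that
$T_1<-1$ on $I_1$, and that $\mathcal Q_x$ is positive definite for
$x\in I_1\times I_2\times I_3$. By means of cut-off functions, we choose a
smooth $U$ such that:
\begin{itemize}
\item $U=U_0,U_1,U_2,U_3$ on the four components of
$\R\setminus(I_1\cup I_2\cup I_3)$, taken from left to right;
\item $U=T_i$ near $z_i$;
\item $U_{i-1}\leq U\leq T_i$ on the left half of $I_i$, and
$T_i\leq U\leq U_i$ on its right half.
\end{itemize}
In particular $U<3$ everywhere, and
\begin{equation}
\label{eq.secant}
 (U(x)-u_i)\,(x-z_i)\geq\kappa_i\,(x-z_i)^2\,,\qquad x\in I_i\,.
\end{equation}

\paragraph{\it Step 3: the hypotheses.}
(A1) is clear. For (A2) we use \eqref{eq.suff}, and we only have to check that
$U(x)<6x/(1+x^2)$. For $x\leq-\eta$, we have $U=-6$ and the right-hand side is
at least $-3$. On $[-\eta,0]$, we have $U<-1<-6\eta$. On $(0,1-\eta]$, we have
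$U\leq0$. On $[1-\eta,a-\eta]$, we have $U\leq5/(2x)$ and $x^2>5/7$. Beyond, we
have $U\leq11/(2x)$ and $x^2>11$. The inequality holds in each case.

\paragraph{\it Step 4: uniqueness.}
Let $x_1<x_2<x_3$ solve \eqref{eq.stieltjes}. Then $U(x_1)<0<U(x_3)$ and
$\sum_iU(x_i)=0$. Since $U<3$, we get $-6<U(x_1)<0$, so $x_1\in I_1$.

Next, $U(x_3)>0$ forces $x_3\geq1-\eta$. Then
$U(x_3)>4/(x_3+\eta)>5/(2x_3)$, which forces $x_3\geq a-\eta$.

If $x_2\geq1+\eta$, then $5/(2x_2)\leq U(x_2)<2/(x_2-\eta)$, which is
impossible. If $x_2\leq1-\eta$, then $U(x_2)\leq0$; but
$x_2-x_1\leq1<x_3-x_2$, so \eqref{eq.stieltjes} gives $U(x_2)>0$. Hence
$x_2\in I_2$.

If $x_3\geq a+\eta$, then $11/(2x_3)=U(x_3)<4/(x_3-1-\eta)$, which is
impossible for $x_3\geq5$. Hence $x_3\in I_3$.

Finally let $\xi=x-z$. Subtracting the equations \eqref{eq.stieltjes} for $x$
and for $z$ gives
\[
 \sum_i(U(x_i)-u_i)\,\xi_i
 =-2\sum_{i<j}\frac{(\xi_i-\xi_j)^2}{(x_i-x_j)(z_i-z_j)}\,.
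\]
By \eqref{eq.secant}, $\mathcal Q_x(\xi)\leq0$, so $x=z$. The weights are then
determined by Lemma~\ref{lem.eq}.
\carre

\subsection{Any number of particles}

From now on $b$, $z$, $\eta$ and $\mu^*$ are those of Lemma~\ref{lem.drift}. We
use the numbers $\delta(N,R)$ of Theorem~\ref{thm.escape}, with the convention
$\delta(3,R)=1$.

\begin{lemma}
\label{lem.near}
For every $\epsilon>0$ there are $c>0$ and numbers $\delta_N'>0$ such that, for
all $N\geq3$ and $0\leq\delta\leq\delta_N'$, every solution with drift
$b_\delta$ and $\osc(\mu^N)<c$ satisfies
$\limsup_{t\to\infty}d(\mu^N_t,\mu^*)<\epsilon$.
\end{lemma}

\proof
Let $\Gamma(x)=x^4+\max(-x,0)^5$ and $0\leq\delta\leq1$. We have
$\LL_\delta x^6\leq-3x^4$ near $+\infty$, and
$\LL_\delta x^6\leq30x^4-30|x|^5$ near $-\infty$. So
$\LL_\delta x^6\leq C_0-\Gamma$ on $\R$, with $C_0$ independent of $\delta$.
Lemma~\ref{lem.flow}-(\textit{i}) applies to $x^6$ for every $N\geq3$ and gives
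\begin{equation}
\label{eq.six}
 \cro{\mu_T,x^6}+\int_0^T\cro{\mu_t,\Gamma}\,\rmd t
 \leq\cro{\mu_0,x^6}+C_0\,T\,.
\end{equation}
The averages $T^{-1}\int_0^T\mu_t\,\rmd t$ thus have a weak limit point
$\bar\mu$ as $T\to\infty$, with $\cro{\bar\mu,\Gamma}\leq C_0$.

Let $\pi\in\PP_5$. By \eqref{eq.six}, $\cro{\mu_T,\pi}=O(T^{5/6})$. Moreover
$|\pi'|\leq C_\pi(1+\Gamma)$, and $\LL\pi=o(\Gamma)$ at $\pm\infty$. Averaging
\eqref{eq.gg} in time, we obtain
\begin{equation}
\label{eq.bar}
 |\cro{\bar\mu,\LL\pi}|\leq\delta\,C_\pi\,(1+C_0)\,.
\end{equation}
By convexity of $d$, we also have
$\limsup_{t\to\infty}d(\mu_t,\bar\mu)\leq\osc(\mu^N)$.

We claim that $c=1/k$ and $\delta_N'=\min(1/k,\delta(N,k))$ are suitable for
some integer $k$. Otherwise, for each $k$ we take a solution which violates the
conclusion; its number of particles may depend on $k$. Let $\bar\mu_k$ be the
associated limit of averages. By Theorem~\ref{thm.escape}, this solution has at
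some large time a value $\nu_k$ with at most three particles in $(-\infty,k]$
and such that
\[
 d(\nu_k,\bar\mu_k)<1/k\,,\qquad d(\nu_k,\mu^*)\geq\epsilon/2\,.
\]
As $\cro{\bar\mu_k,\Gamma}\leq C_0$, a subsequence of $\bar\mu_k$ converges
weakly to a probability measure $\nu$. By \eqref{eq.bar} and uniform
integrability, $\cro{\nu,\LL\pi}=0$ for all $\pi\in\PP_5$. Since
$\nu_k\Rightarrow\nu$ along the same subsequence, $\nu$ is supported by at most
three points. Lemmas~\ref{lem.eq} and \ref{lem.drift} give $\nu=\mu^*$, a
contradiction.
\carre

\medskip
When $N>3$ and $\delta=0$, a solution which stays near $\mu^*$ leaves every
compact subset of $\GG_N$, so the stable manifold theorem does not apply to it.
However, in the moment coordinates the Jacobian has a limit when the outer
particles go to infinity. This allows us to use the classical method of
invariant cones.

\begin{lemma}
\label{lem.cone}
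There are $\epsilon>0$ and numbers $\delta_N''>0$ such that, for all $N\geq3$
and $0\leq\delta\leq\delta_N''$, the initial conditions for which the solution
with drift $b_\delta$ satisfies
$\limsup_{t\to\infty}d(\mu^N_t,\mu^*)<\epsilon$ form a meagre subset of
$\GG_N$.
\end{lemma}

\proof
Write $y=(x_1,x_2,x_3)$. Let $H_y$ be the Hermite interpolation operator at
these three points, and let $A_3(y)$ be the three-particle Jacobian for the
drift $b$. When $N=3$, everything concerning $x_4,\dots,x_N$ is to be omitted.

\paragraph{\it Step 1: the limit of the Jacobian.}
Let $y\in I_1\times I_2\times I_3$, $x_4\geq a+1$, and
$q=\prod_{i>3}(1-x/x_i)$. Define the polynomials
\[
 \phi_1=-\frac{11}2\,\frac{1-q^2}x\,,\qquad
 \phi_k=k\,\Bigl(k-\frac{13}2\Bigr)\,x^{k-2}\quad(2\leq k\leq2N-1)\,.
\]
Since $b=-11/(2x)$ near $x_4,\dots,x_N$, the functions $\phi_k$ and $\LL x^k$
agree to first order at these points. Therefore
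\[
 H_\mu\LL_\delta x^k=\phi_k+q^2\,H_y\Bigl(\frac{\LL x^k-\phi_k}{q^2}\Bigr)
 -\delta\,k\,x^{k-1}\,.
\]
Let $x_4\to\infty$ and $\delta\to0$. Then $q\to1$ and $\phi_1\to0$, and the
right-hand side converges, uniformly in $y$ and $x_5,\dots,x_N$. The limit is
$H_y\LL x^k$ if $k\leq5$. If $k\geq6$, it is the sum of $\phi_k$ and an element
of $\PP_5$. We split the tangent vectors as
$v=(v_1,v_2)\in\R^5\times\R^{2N-6}$. By Lemma~\ref{lem.flow}-(\textit{iii}),
the Jacobian $A$ converges uniformly to
\[
 A^\infty(y)=\begin{pmatrix}A_3(y)&0\\ B(y)&J\end{pmatrix},
\]
where $B$ is bounded and $J$ is a constant nilpotent matrix.

\paragraph{\it Step 2: an invariant cone.}
We recall the inertia theorem \cite{ostrowski}. If a real matrix $M$ has no
eigenvalue on the imaginary axis, there is an invertible symmetric matrix $Q$
such that $v^\top QMv\geq2\,|v|^2$ for all $v$. The number of positive
eigenvalues of $Q$ is the number of eigenvalues of $M$ with positive real part.

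Choose $\alpha>0$ smaller than the positive eigenvalue of $A_3(z)$, and
different from the real parts of all its eigenvalues. Let $Q_1$ and $Q_2$ be
associated with $A_3(z)-\alpha$ and $J-\alpha$. Then $Q_1$ has a positive
eigenvalue. There is $\eta'\in(0,\eta]$, \emph{independent of $N$}, such that
\[
 v_1^\top Q_1(A_3(y)-\alpha)\,v_1\geq|v_1|^2\qquad
 \textrm{for }y\in Y:=\prod_i\,[z_i-\eta',z_i+\eta']\,.
\]
Let $Q=\mathrm{diag}(Q_1,\rho\,Q_2)$ with $\rho>0$. For $y\in Y$,
\[
 v^\top Q\,(A^\infty(y)-\alpha)\,v
 \geq|v_1|^2+2\rho\,|v_2|^2-C_N\,\rho\,|v_1|\,|v_2|\,.
\]
We fix $\rho$, depending on $N$, so small that the right-hand side is positive
definite. By Step 1 there are $R_N\geq a+1$ and
$\delta_N''\in(0,\delta(N,R_N)]$ such that, for $\delta\leq\delta_N''$,
\begin{equation}
\label{eq.cone}
 v^\top QAv\geq\alpha\,v^\top Qv\qquad\textrm{on }
 \KK:=\{\mu\in\GG_N\;;\;y\in Y,\ x_4\geq R_N\}\,.
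\end{equation}

\paragraph{\it Step 3: few orbits stay in $\KK$.}
The set $Z=\{\mu\;;\;\Phi_t(\mu)\in\KK\ \forall t\geq0\}$ is closed in $\GG_N$.
We show that its interior is empty. Take linear coordinates $v=(v^+,v^-)$ in
which $v^\top Qv=|v^+|^2-|v^-|^2$; the component $v^+$ has dimension at least
one. Suppose that $Z$ contains a disc $\{m+(\xi,0)\;;\;|\xi|\leq r\}$ with
$r>0$, and put
\[
 \Psi_t(\xi):=\bigl(\Phi_t(m+(\xi,0))\bigr)^+\,.
\]
By \eqref{eq.cone}, $e^{-2\alpha t}\,v^\top Qv$ is nondecreasing along the
variational equation of any orbit in $Z$. Hence
$|D\Psi_t(\xi)\,h|\geq e^{\alpha t}|h|$ for all $h$, at every point of the
disc.

Fix $t$ and a unit vector $h_0$, and solve
$\xi'(s)=D\Psi_t(\xi(s))^{-1}h_0$ with $\xi(0)=0$. This curve has speed at most
$e^{-\alpha t}$, so it stays in the disc for $s\leq r\,e^{\alpha t}$. Along it,
$\Psi_t(\xi(s))=\Psi_t(0)+s\,h_0$. The image of the disc under $\Psi_t$ thus
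has diameter at least $r\,e^{\alpha t}$. For large $t$ this contradicts the
polynomial bound of Lemma~\ref{lem.flow}-(\textit{ii}).

\paragraph{\it Step 4: conclusion.}
Choose $\epsilon>0$, independent of $N$, such that every probability measure
within $\epsilon$ of $\mu^*$ charges each of the three intervals
$[z_i-\eta',z_i+\eta']$. Suppose that
$\limsup_{t\to\infty}d(\mu_t,\mu^*)<\epsilon$. For large $t$ each of these
intervals contains a particle, and $x_4(t)>R_N$ by Theorem~\ref{thm.escape}.
So $\mu_t\in\KK$ for all large $t$, and $\mu_0\in\Phi_k^{-1}(Z)$ for some
integer $k$. As $\Phi_k$ is a local diffeomorphism, each set $\Phi_k^{-1}(Z)$
is closed with empty interior.
\carre

\paragraph{Proof of Theorem \ref{thm.main}}
Take $\epsilon$ from Lemma~\ref{lem.cone}, then $c$ from Lemma~\ref{lem.near},
and put $\delta_N=\min(\delta_N',\delta_N'',1)$. For $\delta\leq\delta_N$, the
initial conditions such that $\osc(\mu^N)<c$ form a meagre subset of $\GG_N$.

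It remains to pass to densities. The moment map $M:\DD\to\GG_N$ is continuous
and affine. Choose $f_1,\dots,f_{2N}\in\DD$, concentrated near $2N$ distinct
points, so that their moment vectors are affinely independent. Any neighborhood
of a point $f\in\DD$ contains $(1-s)f+s\,\mathrm{conv}(f_1,\dots,f_{2N})$ for
small $s>0$. Its image under $M$ therefore has nonempty interior. It follows
that the preimage under $M$ of a closed nowhere dense set is closed and nowhere
dense. This proves the first assertion.

For (\textit{i}), take $\delta=0$ and the union of the exceptional sets over
$N\geq3$. For (\textit{ii}), take $\delta=\min(\delta_3,\dots,\delta_{N_0})$.
The drift $b-\delta$ tends to $6-\delta>0$ at $-\infty$ and to $-\delta<0$ at
$+\infty$, which gives exponential tails and a spectral gap.
\carre

\begin{remark}
In {\upshape(\textit{ii})} the threshold $N=3$ is sharp. For
$0<\vartheta<\delta$ and $g=\cosh(\vartheta x)$, we have
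$\LL_\delta g\leq C-C'g$ with $C'>0$, so $\cro{\mu_t,g}$ is bounded by
Lemma~\ref{lem.flow}-{\upshape(\textit{i})}. For $N\leq2$ the weights are
bounded below, by \eqref{eq.two}. The particles are thus bounded, and every
solution converges by Proposition~\ref{prop.two}.
\end{remark}

\begin{remark}
Theorem~\ref{thm.main} does not say whether the oscillations are asymptotically
periodic. We do not know whether a single drift with exponential tails can
produce them for all large $N$. In filtering, the theorem concerns the
prediction step; the effect of informative observations is not addressed here.
\end{remark}

\end{document}
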